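# How Much Risk Does Mini-Batch Noise Add to Gradient Descent?

Claude

*Autonomous unpublished manuscript*

## Abstract

The theoretical case that critical batch size (CBS) grows with data size rests on a two-sided excess risk bound for averaged mini-batch SGD in Gaussian linear regression (Zhang et al., 2024, Theorem 3). We give a self-contained, one-page proof of this bound. The main step is a telescoping inequality showing that the total risk along the SGD path is within a constant factor of the total risk along the gradient descent path. The upper and lower bounds then follow from one identity. The proof needs no covariance recursion, no separate bias and variance processes, and no convolution estimate. It gives explicit constants and holds at every signal-to-noise ratio.

## 1 Introduction

A larger batch shortens training only as long as it does not increase the amount of data needed. Zhang et al. (2024) observed that in language model pre-training, the batch size at which this stops holding depends mainly on data size. They support the observation with two results. Insensitivity to model width follows directly from the existence of infinite-width limits. Growth with data size follows from their main technical result, Theorem 3, which determines the excess risk of averaged mini-batch SGD up to constants. That theorem is our subject.

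Its difficulty is a feedback loop: gradient noise raises the risk of the iterates, and higher risk produces more noise. The original proof describes the loop through operators on covariance matrices, then reruns the separate upper and lower bound proofs of Zou et al. (2023) with new parameters. Later analyses follow the diagonal of the covariance (Meterez et al., 2025) or a kernel that propagates noise through time (Zhao et al., 2026; Wan and Fang, 2026).

For the uniform average of the iterates, none of this detail is needed. It is enough to bound the *sum* of the risks along the path.

### 1.1 Proof Takeaways

> 1. In each eigendirection, the gradient noise variance equals (eigenvalue) × (current risk) / (batch size), up to a factor of two.
> 2. The squared Euclidean distance between SGD and gradient descent telescopes. This bounds the summed risk of SGD by that of gradient descent and closes the loop.
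> 3. The averaged iterate is its mean plus a sum of orthogonal noise terms. Substituting the first two facts gives both bounds.

### 1.2 Theoretical Implications

**Theorem 1 (Informal version of Theorem 2).** *Up to constants, averaged mini-batch SGD on $D$ samples has the excess risk of averaged gradient descent plus $L\,d_{\mathrm{eff}}/D$. Here $L$ is the mean risk along the gradient descent path and $d_{\mathrm{eff}}$ is an effective dimension.*

**Corollary 1 (Informal version of Corollary 2).** *If the spectrum and the signal follow power laws and the signal decays faster, the CBS grows polynomially in $D$.*

## 2 Problem Setting

### 2.1 Model and Algorithm

We work in the model of Zhang et al. (2024):
$$
x\sim\mathcal N(0,H),\qquad y\mid x\sim\mathcal N(x^\top w^*,\sigma^2),\qquad
\mathcal R(w):=\mathbb E(x^\top w-y)^2=\sigma^2+\|w-w^*\|_H^2 .
$$
The dimension may be finite or countably infinite. The covariance $H$ has finite trace, eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$, and orthonormal eigenvectors $v_i$. Null directions of $H$ affect neither the updates nor the risk, so we discard them. A subscript $i$ on a vector denotes its coordinate along $v_i$.

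Split $D=nB$ independent samples into $n$ batches of size $B$. From a deterministic $w_0$, mini-batch SGD with learning rate $\gamma>0$ computes
$$
w_{t+1}=w_t-\gamma g_t,\qquad g_t:=\frac1B\sum_{j=tB}^{(t+1)B-1}(x_j^\top w_t-y_j)\,x_j,\qquad t=0,\dots,n-1,
$$
and returns $\bar w:=\frac1n\sum_{t=0}^{n-1}w_t$. We write $e:=w_0-w^*$ and require only $\|e\|_H^2=\sum_i\lambda_ie_i^2<\infty$. The symbols $\lesssim$ and $\asymp$ denote inequality and equality up to positive constant factors.

### 2.2 Formal Definition of the Risk Terms

**Definition 1.** Let $k^*$ be the number of eigenvalues with $\lambda_i\ge B/(D\gamma)$. Set
$$
\mathsf{Bias}:=\Big(\frac{B}{D\gamma}\Big)^2\|e\|^2_{H^{-1}_{0:k^*}}+\|e\|^2_{H_{k^*:\infty}},
\qquad
d_{\mathrm{eff}}:=k^*+\Big(\frac{D\gamma}{B}\Big)^2\sum_{i>k^*}\lambda_i^2,
$$
where $\|e\|^2_{H^{-1}_{0:k}}=\sum_{i\le k}e_i^2/\lambda_i$ and $\|e\|^2_{H_{k:\infty}}=\sum_{i>k}\lambda_ie_i^2$. The population gradient descent path and its mean risk are
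$$
u_t:=w^*+(I-\gamma H)^te,\qquad L:=\frac1n\sum_{t=0}^{n-1}\mathcal R(u_t).
$$

When $\gamma\lambda_1\le1$, the risk $\mathcal R(u_t)=\sigma^2+\sum_i\lambda_i(1-\gamma\lambda_i)^{2t}e_i^2$ is nonincreasing in $t$. In particular,
$$
\sigma^2\le L\le\sigma^2+\|e\|_H^2. \tag{1}
$$

## 3 Theory on the Risk of Mini-Batch SGD

Both results in this section are proved in full in Appendix A.

### 3.1 Fixed Data Size and Batch Size

**Theorem 2.** *Suppose $n\ge2$, $\gamma\le1/\|H\|_2$ and $\rho:=2\gamma\operatorname{tr}(H)/B<1$. Then*
$$
\frac14\,\mathsf{Bias}+\frac1{32}\cdot\frac{L\,d_{\mathrm{eff}}}{D}
\;\le\;\mathbb E\mathcal R(\bar w)-\sigma^2\;\le\;
\mathsf{Bias}+\frac{2}{1-\rho}\cdot\frac{L\,d_{\mathrm{eff}}}{D}. \tag{2}
$$
*In particular, if $\|w_0-w^*\|_H^2\le C\sigma^2$ and $\gamma\le\min\{B/(4\operatorname{tr}H),\,1/\|H\|_2\}$, then*
$$
\mathbb E\mathcal R(\bar w)-\sigma^2\asymp
\Big(\frac{B}{D\gamma}\Big)^2\|w_0-w^*\|^2_{H^{-1}_{0:k^*}}+\|w_0-w^*\|^2_{H_{k^*:\infty}}
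+\sigma^2\,\frac{k^*+(D\gamma/B)^2\sum_{i>k^*}\lambda_i^2}{D}, \tag{3}
$$
*with lower constant $1/32$ and upper constant $4(1+C)$.*

Statement (3) is Theorem 3 of Zhang et al. (2024). We have made explicit two conditions that are implicit there.

- **Learning rate.** The constant in their condition $\gamma\lesssim\min\{B/\operatorname{tr}H,\,1/\|H\|_2\}$ cannot be arbitrary, since gradient descent itself can diverge when $\gamma\lambda_1>2$. Their reduction to Zou et al. (2023) uses $\gamma<1/(\alpha\operatorname{tr}H)$ with $\alpha=2/B$, and $\gamma<1/\lambda_1$. Inequality (2) covers this whole range.
- **Number of steps.** The condition $n\ge2$ is necessary. If $n=1$, $w_0=w^*$ and $\sigma>0$, the left side of (3) vanishes and the right side does not.

> **Takeaway on gradient noise:** Label noise and the randomness of the covariates enter the bound through the single number $L$. The assumption $\|w_0-w^*\|_H^2\lesssim\sigma^2$ serves only to replace $L$ by $\sigma^2$.

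### 3.2 Scaling Up Data Size

Call $(\gamma,B)$ *admissible* if $1\le B\le D/2$ and $\gamma\le\min\{B/(4\operatorname{tr}H),\,1/\|H\|_2\}$. If $B$ does not divide $D$, we drop the incomplete batch, which changes the sample size by less than a factor of two. The CBS $B^*$ is the largest order of batch size at which an admissible pair attains the best admissible excess risk, up to constants, as $D\to\infty$.

**Corollary 2.** *Let $w_0=0$ and $\sigma^2\asymp1$. Suppose $\lambda_i\asymp i^{-a}$ and $\mathbb E\,\lambda_i(w_i^*)^2\asymp i^{-b}$ for some $a,b>1$, where the expectation is over a prior on $w^*$. The excess risk is also averaged over this prior.*

1. *If $b\le a$, the best rate is attained exactly when $\gamma\asymp1$ and $B\asymp1$.*
2. *If $b>a$, the best rate is attained exactly when $\gamma/B\asymp T_*/D$, where*
$$
T_*:=\begin{cases}D^{a/\min\{b,\,2a+1\}},& b\ne2a+1,\\ (D\log D)^{a/(2a+1)},& b=2a+1.\end{cases}
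$$
*Hence $B^*\asymp D/T_*$, attained with $\gamma\asymp1$.*

For $b\ne2a+1$ this is Corollary 2 of Zhang et al. (2024). Their case analysis omits $b=2a+1$, where the logarithm is needed.

> **Takeaway on batch size scaling:** The data size determines the best value of $n\gamma$. Stability caps $\gamma$ at a constant, so for $b>a$ the best rate needs on the order of $T_*$ steps. Each of them can use a batch of order $D/T_*$.

## 4 Related Work

**Sharp bounds for averaged SGD.** Zou et al. (2023) proved matching bounds at batch size one, extending the operator method of Jain et al. (2018). They split the error into a noiseless process and a process started at the optimum, and bound the covariance of each from above and from below. Their bounds already allow any signal-to-noise ratio, and their lower bound assumes at least 500 steps. Meterez et al. (2025) simplify the upper bound, including for mini-batches, by keeping only the diagonals of the two covariances. They do not prove a lower bound.

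The closest two-sided analysis is that of Zhao et al. (2026). They treat the harder problem of tail averaging at batch size one, and recover the full-averaging bounds for all $n\ge2$. Like us, they use an exact risk identity that isolates the gradient descent term. They then control the feedback through a propagation kernel and a worst-case ratio of convolutions. Wan and Fang (2026, Appendix A.3) prove power-law upper bounds for tail averaging. They use martingale orthogonality to obtain a convolution inequality for the risks of the iterates, and then bound the mass of its kernel. Our telescoping step replaces these kernel arguments. It is suited to full averaging, and we do not claim the tail-averaging results of these papers.

**Origins of the ingredients.** The martingale expansion of an averaged iterate goes back to Polyak and Juditsky (1992). The proportionality of gradient noise to risk times curvature is known; see Li et al. (2025, Lemma 4.8). Mücke et al. (2019) analyze averaged mini-batch SGD by comparison with gradient descent, and also obtain batch sizes that grow with the sample size. Telescoping a squared distance is a classical device. It appears in Bach and Moulines (2013), and Meterez et al. (2025) apply it to the noiseless process as one lemma of their bias analysis.

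Our contribution is to telescope $\mathbb E\|w_t-\mathbb Ew_t\|^2$ while keeping the gradient noise in one piece. This bounds exactly the quantity that the martingale expansion requires, so no bound on an individual iterate is needed.

## 5 Concluding Remarks

The risk bound behind the data-size scaling of CBS follows from a scalar variance formula, a telescoping sum, and orthogonality. The data distribution and the batch size enter only through the mean of the stochastic gradient and the variance bound (4) below. The same proof therefore applies to any unbiased gradient estimate for this quadratic risk that satisfies (4), with the constants adjusted accordingly.

## References

- F. Bach and E. Moulines. Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. *NeurIPS*, 2013.
- P. Jain, S. Kakade, R. Kidambi, P. Netrapalli, and A. Sidford. Parallelizing stochastic gradient descent for least squares regression: mini-batching, averaging, and model misspecification. *JMLR*, 2018.
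- B. Li, F. Chen, Z. Huang, L. Wang, and L. Wu. Functional scaling laws in kernel regression: loss dynamics and learning rate schedules. arXiv:2509.19189, 2025.
- A. Meterez, D. Morwani, C.-A. Oncescu, J. Wu, C. Pehlevan, and S. Kakade. A simplified analysis of SGD for linear regression with weight averaging. arXiv:2506.15535, 2025.
- N. Mücke, G. Neu, and L. Rosasco. Beating SGD saturation with tail-averaging and minibatching. arXiv:1902.08668, 2019.
- B. Polyak and A. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization*, 1992.
- H. Wan and C. Fang. Preconditioning and momentum are all you need for high-dimensional linear regression. arXiv:2612.08755, 2026.
- H. Zhang, D. Morwani, N. Vyas, J. Wu, D. Zou, U. Ghai, D. Foster, and S. Kakade. How does critical batch size scale in pre-training? arXiv:2410.21676, 2024.
- Q. Zhao, X. Li, and Q. Gu. Settling the burn-in gap: sharp risk bounds for tail-averaged SGD in linear regression. arXiv:2611.13383, 2026.
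- D. Zou, J. Wu, V. Braverman, Q. Gu, and S. Kakade. Benign overfitting of constant-stepsize SGD for linear regression. *JMLR*, 24(326):1–58, 2023.

## Appendix A: Complete Proofs for Section 3

### Proof of Theorem 2

Write
$$
r_t:=\mathbb E\mathcal R(w_t),\qquad \zeta_t:=H(w_t-w^*)-g_t,\qquad \delta_t:=w_t-u_t .
$$
Then $\delta_0=0$ and $\delta_{t+1}=(I-\gamma H)\delta_t+\gamma\zeta_t$. The noise $\zeta_t$ has mean zero given the earlier batches, so it is uncorrelated with $\delta_t$ and with $\zeta_0,\dots,\zeta_{t-1}$.

**Step 1: the noise is proportional to the risk.** For centered jointly Gaussian scalars $U$ and $V$, Isserlis' formula gives $\operatorname{Var}(UV)=\mathbb EU^2\,\mathbb EV^2+(\mathbb EUV)^2$. By Cauchy–Schwarz, this lies between $\mathbb EU^2\,\mathbb EV^2$ and twice that value.

Condition on the earlier batches, and take $U=x^\top w_t-y$ and $V=x^\top v_i$ for a fresh sample $(x,y)$. Their variances are $\mathcal R(w_t)$ and $\lambda_i$. Since $g_{t,i}$ averages $B$ independent copies of $UV$, taking expectations gives
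$$
\frac{\lambda_i r_t}{B}\le\mathbb E\zeta_{t,i}^2\le\frac{2\lambda_i r_t}{B}. \tag{4}
$$
As $\operatorname{tr}H<\infty$, it follows inductively that $r_t$, $\mathbb E\|\zeta_t\|^2$ and $\mathbb E\|\delta_t\|^2$ are finite.

**Step 2: telescoping.** Since $\mathbb E\delta_t=0$, we have $r_t=\mathcal R(u_t)+\mathbb E\|\delta_t\|_H^2\ge\mathcal R(u_t)$. Using $(I-\gamma H)^2\preceq I-\gamma H$ and then (4),
$$
\mathbb E\|\delta_{t+1}\|^2-\mathbb E\|\delta_t\|^2
\le-\gamma\,\mathbb E\|\delta_t\|_H^2+\gamma^2\,\mathbb E\|\zeta_t\|^2
\le\gamma\big(\mathcal R(u_t)-(1-\rho)r_t\big).
$$
Summed over $t=0,\dots,n-1$, the left side is $\mathbb E\|\delta_n\|^2\ge0$. Hence
$$
\frac1n\sum_{t=0}^{n-1}r_t\le\frac{L}{1-\rho}. \tag{5}
$$

**Step 3: averaging.** Let $\phi_i(m):=1-(1-\gamma\lambda_i)^m$, with $\phi_i(0)=0$. Unrolling the recursion gives
$$
(w_t-w^*)_i=(1-\gamma\lambda_i)^te_i+\gamma\sum_{j<t}(1-\gamma\lambda_i)^{t-1-j}\zeta_{j,i}.
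$$
Averaging over $t$ and summing the geometric series,
$$
(\bar w-w^*)_i=\frac{\phi_i(n)}{n\gamma\lambda_i}\,e_i+\frac1{n\lambda_i}\sum_{t=0}^{n-1}\phi_i(n-1-t)\,\zeta_{t,i}.
$$
The noise terms are centered and uncorrelated, so
$$
\mathbb E\mathcal R(\bar w)-\sigma^2
=\underbrace{\sum_i\frac{\phi_i(n)^2e_i^2}{n^2\gamma^2\lambda_i}}_{P}
+\underbrace{\frac1{n^2}\sum_{t=0}^{n-1}\sum_i\phi_i(n-1-t)^2\,\frac{\mathbb E\zeta_{t,i}^2}{\lambda_i}}_{Q}.
$$

Put $s_i:=\min\{1,n\gamma\lambda_i\}$. Definition 1 then reads
$$
\mathsf{Bias}=\sum_i\frac{s_i^2e_i^2}{n^2\gamma^2\lambda_i},\qquad d_{\mathrm{eff}}=\sum_is_i^2 .
$$
For $z\in[0,1]$, Bernoulli's inequality gives $1-mz\le(1-z)^m\le(1+z)^{-m}\le(1+mz)^{-1}$. Thus, for integers $0\le m\le n$,
$$
\frac{m}{2n}\,s_i\le\frac{m\gamma\lambda_i}{1+n\gamma\lambda_i}\le\phi_i(m)\le s_i. \tag{6}
$$
Taking $m=n$ yields $\frac14\mathsf{Bias}\le P\le\mathsf{Bias}$. Substituting (4), (6) and $r_t\ge\mathcal R(u_t)$ into $Q$ yields
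$$
\frac{d_{\mathrm{eff}}}{4D}\cdot\frac1n\sum_{t=0}^{n-1}\Big(\frac{n-1-t}{n}\Big)^2\mathcal R(u_t)
\;\le\;Q\;\le\;\frac{2d_{\mathrm{eff}}}{D}\cdot\frac1n\sum_{t=0}^{n-1}r_t .
$$
The upper bound in (2) now follows from (5).

On the left, both factors in the sum are nonincreasing in $t$. By Chebyshev's sum inequality, the mean of their product is at least the product of their means, which is
$$
\frac{(1-1/n)(2-1/n)}{6}\,L\ge\frac L8\qquad\text{for } n\ge2.
$$
This gives the lower bound in (2). Finally, (3) follows from (1) and (2) with $\rho\le1/2$. ∎

### Proof of Corollary 2

Apply (2) conditionally on $w^*$ and average over the prior. By (1), $\mathbb EL\asymp1$. With $T:=n\gamma\asymp D\gamma/B$, the expected excess risk is therefore of order
$$
\sum_i i^{-b}\min\{1,\,i^{2a}/T^2\}+\frac1D\sum_i\min\{1,\,T^2i^{-2a}\}.
$$
For $T<1$ the first sum is at least one, so the risk does not tend to zero. For $T\ge1$, split both sums at $i=T^{1/a}$. With $\beta:=\min\{b,2a+1\}$, the risk is of order
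$$
T^{-(\beta-1)/a}\,\ell(T)+\frac{T^{1/a}}{D},\qquad
\ell(T):=\begin{cases}1,&b\ne2a+1,\\ 1+\log T,&b=2a+1.\end{cases} \tag{7}
$$
The largest admissible learning rate is of order one, uniformly in $B$. So at batch size $B$, the value of $T$ ranges from zero up to order $D/B$.

1. Suppose $b\le a$. Then $\beta=b$ and $T^{b/a}\lesssim D$, so the first term of (7) dominates. It has the smallest order exactly when $T\asymp D$, that is, when $\gamma\asymp1$ and $B\asymp1$.

2. Suppose $b>a$. The two terms of (7) have the same order at $T=T_*$, which is attainable because $T_*=o(D)$. Write $T=\kappa T_*$.

   For $\kappa>1$, the second term grows by the factor $\kappa^{1/a}$. For $\kappa<1$, the first grows by $\kappa^{-(\beta-1)/a}$ if $b\ne2a+1$. If $b=2a+1$, it grows by at least $\kappa^{-1}$, because $(1+\log T)/T$ is nonincreasing on $[1,\infty)$.

   Hence the best rate is attained exactly when $D\gamma/B\asymp T_*$. Since $\gamma\lesssim1$, the largest such batch size is of order $D/T_*$, attained with $\gamma\asymp1$. ∎
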